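\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\geo}{\mathrm{geo}}
\newcommand{\pro}{\mathrm{prod}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{\bf The Price of Geometric Pooling in Multiview Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a social learning network usually have a model for each view of the environment, but none for the dependence between views, and the models they do have may be wrong. This paper determines how well geometric pooling of beliefs can perform in that situation when its local updates are designed optimally. With $m$ hypotheses, pooling can always be made to withstand any modelling error below a fraction $1/(2\log m)$ of the limit for arbitrary centralized rules. With bounded likelihood ratios, it can always attain a fraction of order $1/\log^2m$ of the minimax error exponent under unknown dependence. Neither guarantee depends on the network or on the number of views, and both are sharp up to constants. The converse covers even a fusion center that applies Bayes' rule with arbitrary positive, time-varying joint likelihoods. In terms of the number $N$ of views alone, the sharp fraction of the exponent is of order $1/N$.
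\end{abstract}

\section{Introduction}

In non-Bayesian social learning, networked agents identify an unknown state by updating their beliefs with private signals and combining them with the beliefs of their neighbors \cite{jad}. The standard way to combine beliefs is geometric pooling \cite{lal,ned}, which also has an axiomatic foundation \cite{mol}. If the signals are independent across agents and correctly modelled, suitably weighted geometric pooling attains the error exponent of the centralized Bayes classifier. Recent work has therefore turned to the remaining subexponential gap \cite{sca,car}.

Sui, Cao, Vlaski, Guan and Leng \cite{sui} observed that both premises are doubtful when agents have several views of the state. The dependence between views is hard to estimate, and some views may be misleading. They proposed to pool geometrically across views as well as agents, and showed that learning is governed by the sign of a weighted sum of divergences. That criterion involves the unknown law of the data. It leaves open how much protection a designer can secure in advance, and how much speed is lost by pooling.

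Robust testing does not settle these questions. For two hypotheses and standard contamination neighborhoods, Bayes' rule with modified likelihoods is minimax \cite{hub,hs}. For many hypotheses, the general constructions use a separate statistic for every \emph{pair} of hypotheses \cite{gjn}. Decisions with known marginals and unknown correlation are treated in \cite{oil}, with no restriction on the form of the rule. Geometric pooling is more rigid. Its likelihoods may be replaced by surrogates \cite{hare,bor}, but it accumulates only \emph{one score per hypothesis}, so all its pairwise statistics must be differences of the same $m$ scores.

This paper determines the cost of that constraint. Compare the best geometric strategy with the best unrestricted strategy, and take the worst case over signal models. The resulting ratios are as follows.
\begin{center}
\begin{tabular}{lll}
Criterion & Class of models & Ratio\\ \hline
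Tolerance to misleading signals & $m$ hypotheses & $\Theta(1/\log m)$\\
Error exponent, unknown dependence & $m$ hypotheses, bounded likelihood ratios & $\Theta(1/\log^2m)$\\
Error exponent, unknown dependence & $N$ views & $\Theta(1/N)$
\end{tabular}
\end{center}
The guarantees are achieved by the recursion of \cite{sui} with redesigned local likelihoods. The matching converses hold for every rule that multiplies per-round likelihoods. Thus no choice of joint signal model removes the loss, although a simple nonlinear rule avoids it in the examples.

The main step converts pairwise statistics into one score per hypothesis. Duality turns a failure of this conversion into a Markov chain on the hypotheses, and the problem becomes one of localization of electrical flows. For undirected graphs, localization was proved by Schild, Rao and Srivastava \cite{srs} and made sharp by Gurel-Gurevich, Nachmias and Sachdeva \cite{ggns}. We credit the heat-kernel and entropy approach to localization to the latter work, and give a full proof for the nonreversible chains needed here.

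Section II describes the model and the strategies. Section III proves the guarantees and a general obstruction. Section IV constructs the two examples that establish sharpness, and Section V concludes.

\section{Preliminaries and the model}

\subsection{Problem formulation}

There are $n$ agents, $p$ signal types, and a set $\Theta=\{\theta_1,\dots,\theta_m\}$ of $m\ge2$ hypotheses. A \emph{view} is a pair $v=(i,l)$ of an agent and a type, so there are $N=np$ views. View $v$ has a finite alphabet $S_v$ and a nominal signal structure $\ell_v(\cdot|\theta)$. The observations $s_t=(s_{v,t})_v$, $t\ge1$, are i.i.d.\ in time with a law $P$ on $S=\prod_vS_v$.

Write $P_v$ for the marginals of $P$, $Ph$ for the $P$-expectation of $h$, and $\TV(P,Q)=\frac12\|P-Q\|_1$. Logarithms are natural unless a base is shown. Define
\[
\cP_\theta(\varepsilon)=\{P:\ \TV(P_v,\ell_v(\cdot|\theta))\le\varepsilon\text{ for every }v\}.
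\]
We consider worst-case forms of the two circumstances of \cite{sui}. In both, $\theta$ is the true state and the dependence between views is arbitrary.

\emph{Circumstance 1:} $P\in\cP_\theta(0)$. Every view is correctly modelled.

\emph{Circumstance 2:} $P\in\cP_\theta(\varepsilon)$. Any or all of the views may be misleading, by an amount at most $\varepsilon$.

A \emph{strategy} makes a decision at each time $t$ from $s_1,\dots,s_t$. Its worst-case error is
\[
\err_t(\varepsilon)=\max_\theta\ \sup_{P\in\cP_\theta(\varepsilon)}P^{\otimes t}(\text{the decision is not }\theta).
\]
Its \emph{exponent} is $\liminf_t-\frac1t\log\err_t(0)$. Its \emph{tolerance} is the supremum of those $\varepsilon$ for which $\err_t(\varepsilon)\to0$, or zero if there are none. Let $E^*$ and $\varepsilon^*$ be the suprema of these two quantities over all strategies, including centralized ones.

\subsection{Social learning strategies with surrogate likelihoods}

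Let $A=(a_{ij})$ be the row-stochastic weight matrix of the network, and let $\gamma_1,\dots,\gamma_p>0$ sum to one. A \emph{geometric strategy} maintains a belief $\mu^l_{i,t}=\mu_{v,t}$ for each view $v=(i,l)$ by the following two steps.

1) Information aggregation:
\[
\tilde\mu^l_{i,t+1}(\theta)\propto\prod_j\mu^l_{j,t}(\theta)^{\gamma_la_{ij}}\prod_{k\ne l}\mu^k_{i,t}(\theta)^{\gamma_k}.
\]

2) Local update:
\[
\mu_{v,t+1}(\theta)\propto\tilde\mu_{v,t+1}(\theta)\,\hat\ell_v(s_{v,t+1}|\theta).
\]
The surrogates $\hat\ell_v$ are positive functions chosen offline. They need not be normalized, and $\hat\ell_v=\ell_v$ gives the algorithm of \cite{sui}. The strategy is correct at time $t$ if every belief has its unique maximum at the true state. Let $E_\geo$ and $\varepsilon_\geo$ be the suprema of the exponent and the tolerance over all surrogates.

The converses concern a larger class. A \emph{product strategy} decides at time $t$ for the maximizer over $\theta$ of
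\begin{equation}\label{prod}
\sum_{k=1}^tg_{\theta,k,t}(s_k),
\end{equation}
where the functions $g_{\theta,k,t}:S\to\mathbb R$ are arbitrary and a tie counts as an error. This class contains centralized Bayesian updating with any positive per-round joint likelihoods. It also contains the decision at any node under geometric pooling, even with prescribed time-varying graphs, weights and discount factors. With $E_\pro$ and $\varepsilon_\pro$ defined as above,
\[
E_\geo\le E_\pro\le E^*,\qquad \varepsilon_\geo\le\varepsilon_\pro\le\varepsilon^*.
\]

\section{Assumptions and results}

The following assumptions are in force throughout.

\begin{assumption}[Communication network]
The matrix $A$ is irreducible and has a positive diagonal entry. Its stationary distribution is denoted by $\pi$.
\end{assumption}

\begin{assumption}[Beliefs and signal structures]
All initial beliefs and all values $\ell_v(s|\theta)$ are positive. We write $K=\max_{v,s,a,b}\ell_v(s|a)/\ell_v(s|b)$.
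\end{assumption}

\begin{assumption}[Global identifiability]
$\Delta:=\min_{a\ne b}\max_v\TV(\ell_v(\cdot|a),\ell_v(\cdot|b))>0$.
\end{assumption}

We begin with a coupling fact and some standard bounds on the benchmarks.

\begin{lemma}\label{couple}
Let $r_v,r'_v$ be nonnegative measures on $S_v$, all of the same mass, with $\frac12\|r_v-r'_v\|_1\le\tau$ for every $v$. Then there are nonnegative measures $R,R'$ on $S$ with these marginals and $\frac12\|R-R'\|_1\le\tau$.
\end{lemma}
\begin{proof}
Measures of equal mass can always be coupled, using a multiple of their product. Let $M$ be the common mass. Any couplings work if $\tau\ge M$. Otherwise, scale $\min(r_v,r_v')$ down to a measure $c_v$ of mass $M-\tau$. Take one coupling of the $c_v$, and add to it a coupling of the $r_v-c_v$ or of the $r'_v-c_v$, respectively.
\end{proof}

\begin{lemma}\label{bench}
We have $\varepsilon^*=\Delta/2$ and $\Delta^2/2\le E^*\le-\log(1-\Delta)\le\log K$. Moreover, for $a\ne b$, $P\in\cP_a(0)$ and $Q\in\cP_b(0)$,
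\begin{equation}\label{hell}
\tfrac12\sum_s\big(\sqrt{P(s)}-\sqrt{Q(s)}\big)^2\ \ge\ \delta^2:=1-e^{-E^*/2}\ \ge\ \frac{E^*}{2K}.
\end{equation}
\end{lemma}
\begin{proof}
Choose the hypothesis whose marginals are nearest to the empirical marginals in the distance $\max_v\TV$. For $\varepsilon<\Delta/2$, an error requires the frequency of some event in some view to exceed its probability by at least $\Delta/2-\varepsilon$. Hoeffding's inequality gives
\[
\err_t(\varepsilon)\le\sum_v2^{|S_v|}e^{-2t(\Delta/2-\varepsilon)^2}.
\]
This proves the lower bounds on $\varepsilon^*$ and $E^*$. For a closest pair of hypotheses, the product of the midpoint marginals lies in both classes at $\varepsilon=\Delta/2$. Hence $\varepsilon^*=\Delta/2$.

For $P,Q$ as in the statement, every strategy satisfies
\[
2\,\err_t(0)\ge\sum\min(P^{\otimes t},Q^{\otimes t})\ge\max\Big\{(1-\TV(P,Q))^t,\ \tfrac12\Big(\sum\sqrt{PQ}\Big)^{2t}\Big\}.
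\]
The first term and Lemma \ref{couple} give $E^*\le-\log(1-\Delta)$, and clearly $\Delta\le1-1/K$. The second term gives the first inequality in \eqref{hell}. The last inequality follows from $1-e^{-x}\ge xe^{-x}$ and $E^*\le\log K$.
\end{proof}

Call $h:S\to\mathbb R$ \emph{additive} if $h(s)=\sum_vh_v(s_v)$. The expectation of an additive function is the same under all $P\in\cP_\theta(0)$, and we denote it by $u_\theta(h)$. Put $\osc h=\max h-\min h=\sum_v\osc h_v$. Then
\begin{equation}\label{shift}
|Ph-u_\theta(h)|\le\varepsilon\osc h\qquad\text{for }P\in\cP_\theta(\varepsilon).
\end{equation}
The usual correction for centrality lets the network implement any family of additive scores.

\begin{lemma}\label{net}
Let $g_\theta=\sum_vg_{\theta,v}$ be additive. Set $\hat\ell_v(\cdot|\theta)=\exp(g_{\theta,v}/\tilde\pi_v)$, where $\tilde\pi_{(i,l)}=\gamma_l\pi_i$. Suppose that for all $a\ne b$ there is $\lambda>0$ with $Pe^{-\lambda(g_a-g_b)}\le e^{-E}$ for all $P\in\cP_a(\varepsilon)$. Then $\err_t(\varepsilon)=O(e^{-tE})$.
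\end{lemma}
\begin{proof}
Aggregation multiplies the vector of log-belief ratios by a stochastic matrix $\tilde A$. This matrix is primitive with stationary distribution $\tilde\pi$ \cite[proof of Theorem 1, and Lemma 2]{sui}. Up to a bounded term from the initial beliefs,
\[
\log\frac{\mu_{v,t}(a)}{\mu_{v,t}(b)}=\sum_{k=1}^t\sum_{v'}\frac{[\tilde A^{t-k}]_{vv'}}{\tilde\pi_{v'}}(g_{a,v'}-g_{b,v'})(s_{v',k}).
\]
The coefficients tend to one geometrically in $t-k$. The log-ratio therefore differs from $\sum_{k\le t}(g_a-g_b)(s_k)$ by at most a deterministic constant. Markov's inequality and a union bound complete the proof.
\end{proof}

The next lemma is the central step. It replaces unrelated pairwise statistics by differences of $m$ scores, with a logarithmic loss in any seminorm.

\begin{lemma}\label{key}
Let $\|\cdot\|$ be a seminorm on additive functions that vanishes on constants. Suppose that for all $a\ne b$ there is an additive $h_{ab}$ with
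\[
\|h_{ab}\|\le1,\qquad (u_a-u_b)(h_{ab})\ge\eta>0.
\]
Then, for every $0<\rho<\eta/(4\log m)$, there are additive functions $(g_\theta)_{\theta\in\Theta}$ such that
\begin{equation}\label{margin}
u_a(g_a-g_b)>\rho\,\|g_a-g_b\|\qquad\text{for all }a\ne b.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a failure produces a Markov chain.} The functions
\[
F_{ab}(g)=u_a(g_a-g_b)-\rho\|g_a-g_b\|
\]
are concave in $g=(g_\theta)$. Suppose that \eqref{margin} has no solution. The vectors lying coordinatewise below some $(F_{ab}(g))_{a\ne b}$ then form a convex set that misses the open positive orthant. Separation gives weights $w_{ab}\ge0$, not all zero, with
\begin{equation}\label{dual}
\sum_{a,b}w_{ab}F_{ab}(g)\le0\qquad\text{for all }g,
\end{equation}
where $w_{aa}=0$. Taking the $g_\theta$ to be arbitrary constants shows that the weights are balanced:
\[
\kappa_a:=\sum_bw_{ab}=\sum_bw_{ba}.
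\]
Every connected component of a balanced digraph is strongly connected. Restrict attention to one component that contains an edge, by setting $g_\theta=0$ elsewhere, and normalize so that $\sum w_{ab}=1$ on it. Then
\[
(L\phi)(a)=\kappa_a^{-1}\sum_bw_{ab}(\phi(b)-\phi(a))
\]
generates an irreducible continuous-time chain with stationary distribution $\kappa$. Its heat kernel $H_\tau(x,y)=e^{\tau L}(x,y)/\kappa_y$ is positive for $\tau>0$ and tends to one exponentially fast.

\emph{Step 2: choice of scores.} Define
\[
g_x=\sum_{a,b}w_{ab}\,h_{ab}\int_0^\infty\big(H_\tau(x,a)-H_\tau(x,b)\big)\,d\tau .
\]
Since $\int_0^\infty LH_\tau(\cdot,a)\,d\tau=1-\mathbf 1_{\{a\}}/\kappa_a$, we have
\[
\sum_yw_{xy}(g_x-g_y)=\sum_{a,b}w_{ab}h_{ab}(\mathbf 1_{x=a}-\mathbf 1_{x=b}).
\]
Applying $u_x$ and summing over $x$ gives
\begin{equation}\label{gain}
\sum_{x,y}w_{xy}u_x(g_x-g_y)=\sum_{a,b}w_{ab}(u_a-u_b)(h_{ab})\ge\eta.
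\end{equation}

\emph{Step 3: the size of the differences.} Put $V(\phi)=\sum_{a,b}w_{ab}|\phi(a)-\phi(b)|$. By the semigroup property,
\begin{align*}
&H_{2\tau}(x,a)-H_{2\tau}(x,b)-H_{2\tau}(y,a)+H_{2\tau}(y,b)\\
&\qquad=\sum_z\kappa_z\big(H_\tau(x,z)-H_\tau(y,z)\big)\big(H_\tau(z,a)-H_\tau(z,b)\big).
\end{align*}
Together with $\|h_{ab}\|\le1$, this yields
\begin{equation}\label{split}
\sum_{x,y}w_{xy}\|g_x-g_y\|\le2\sum_z\kappa_z\int_0^\infty V(H_\tau(\cdot,z))\,V(H_\tau(z,\cdot))\,d\tau.
\end{equation}
The function $\phi=H_\tau(\cdot,z)$ is a probability density with respect to $\kappa$, and $\partial_\tau\phi=L\phi$. Using balance,
\begin{align*}
-\frac{d}{d\tau}\sum_a\kappa_a\phi(a)\log\phi(a)
&=\sum_{a,b}w_{ab}(\phi(a)-\phi(b))\log\phi(a)\\
&=\sum_{a,b}w_{ab}\phi(b)\log\frac{\phi(b)}{\phi(a)}\ \ge\ \tfrac12V(\phi)^2.
\end{align*}
The last step is Pinsker's inequality for the two probability vectors $(w_{ab}\phi(b))$ and $(w_{ab}\phi(a))$. The sum being differentiated decreases from $\log(1/\kappa_z)$ to zero. Hence
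\[
\int_0^\infty V(H_\tau(\cdot,z))^2\,d\tau\le2\log(1/\kappa_z).
\]
The density $H_\tau(z,\cdot)$ solves the same equation with $w_{ab}$ replaced by $w_{ba}$, so it obeys the same bound. By Cauchy--Schwarz, the right side of \eqref{split} is at most $4\sum_z\kappa_z\log(1/\kappa_z)\le4\log m$.

Combining this with \eqref{gain} gives $\sum w_{ab}F_{ab}(g)\ge\eta-4\rho\log m>0$, which contradicts \eqref{dual}.
\end{proof}

We can now state the guarantee for misleading signals.

\begin{theorem}\label{tol}
For every signal model and every network,
\[
\varepsilon_\geo\ge\frac{\varepsilon^*}{2\log m}.
\]
More precisely, for each $0<\rho<\Delta/(4\log m)$, a single geometric strategy has $\err_t(\varepsilon)=O(e^{-2t(\rho-\varepsilon)^2})$ for every $0\le\varepsilon<\rho$.
\end{theorem}
\begin{proof}
For $a\ne b$, some view has an event whose probability under $a$ exceeds that under $b$ by at least $\Delta$. Let $h_{ab}$ be its indicator, and apply Lemma \ref{key} with $\|\cdot\|=\osc$ and $\eta=\Delta$.

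Let $D=g_a-g_b$ and $P\in\cP_a(\varepsilon)$. By \eqref{shift} and \eqref{margin}, $PD>(\rho-\varepsilon)\osc D$. If $\osc D>0$, Hoeffding's lemma with $\lambda=4(\rho-\varepsilon)/\osc D$ gives $Pe^{-\lambda D}\le e^{-2(\rho-\varepsilon)^2}$. Otherwise $D$ is a positive constant, and the same bound holds for large $\lambda$. Now apply Lemmas \ref{net} and \ref{bench}.
\end{proof}

The surrogates in Theorem \ref{tol} are computable. By homogeneity it suffices to solve $u_a(g_a-g_b)\ge1+\rho\sum_v\osc(g_{a,v}-g_{b,v})$ for all $a\ne b$. This is a linear program of size polynomial in $m$ and $\sum_v|S_v|$.

Tuning the weights alone gives no such guarantee, because likelihood ratios are fragile \cite{hub}. Give every view the laws proportional to $(1+\tau,1-\tau,2\tau^2,\tau^2)$ and $(1-\tau,1+\tau,\tau^2,2\tau^2)$ under two hypotheses, with $\tau$ small. Then $\varepsilon^*$ is of order $\tau$. Under the first hypothesis, moving mass $O(\tau^2)$ to the last symbol reverses the sign of every expected log-likelihood ratio. With $\hat\ell_v=\ell_v$, learning then fails for all $A$ and $\gamma$.

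To compare exponents in Circumstance 1, we need a seminorm that also measures variance. With $\delta\in(0,1)$ as in \eqref{hell}, define
\[
\sigma(h)=\max_{P\in\cP_{\theta_1}(0)}\sqrt{\Var_Ph},\qquad \|h\|_\delta=\sigma(h)+\delta\osc h .
\]

\begin{lemma}\label{pair}
For all $a\ne b$ there is an additive $h$ with $\|h\|_\delta\le1$ and $(u_a-u_b)(h)\ge\eta:=\delta/(4K)$.
\end{lemma}
\begin{proof}
Suppose not. Then $|(u_b-u_a)(h)|\le\eta\sigma(h)+\eta\delta\osc h$ for all additive $h$. By the Hahn--Banach theorem, $u_b-u_a$ is the sum of a functional dominated by $\eta\sigma$ and one dominated by $\eta\delta\osc$.

Consider the functionals $h\mapsto P(\phi h)$ with $P\in\cP_{\theta_1}(0)$, $P\phi=0$ and $P\phi^2\le1$. They form a compact convex set, because $\sum_s\xi(s)^2/P(s)$ is jointly convex and lower semicontinuous in $P$ and $\xi=\phi P$. The support function of this set is $\sigma$. Hence there are such $P$ and $\phi$ with
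\[
|(u_b-u_a)(h)-\eta P(\phi h)|\le\eta\delta\osc h\qquad\text{for all additive }h.
\]

Let $\chi=\phi\mathbf 1_{|\phi|>1/\delta}$ and $\psi=\phi-\chi+P\chi$. Then $P|\chi|\le\delta$, $P\psi=0$, $P\psi^2\le1$ and $|\psi|\le2/\delta$. Also $|P((\phi-\psi)h)|=|\mathrm{Cov}_P(\chi,h)|\le\delta\osc h$. Therefore
\begin{equation}\label{res}
|(u_b-u_a)(h)-\eta P(\psi h)|\le2\eta\delta\osc h.
\end{equation}

Set $Q=P/(2K)$ and $Q'=Q+\eta\psi P$. These measures have equal mass and lie between $0$ and $P/K$. Thus
\[
r_v=\ell_v(\cdot|a)-Q_v,\qquad r'_v=\ell_v(\cdot|b)-Q'_v
\]
are nonnegative measures of equal mass. Applying \eqref{res} to indicators gives $\frac12\|r_v-r'_v\|_1\le2\eta\delta$. Take $R,R'$ from Lemma \ref{couple}, so that $Q+R\in\cP_a(0)$ and $Q'+R'\in\cP_b(0)$.

The function $(\sqrt x-\sqrt y)^2$ is subadditive in the pair $(x,y)$. It is bounded by both $(x-y)^2/x$ and $|x-y|$. So \eqref{hell} gives
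\[
\delta^2\le\frac12\sum_{s:Q(s)>0}\frac{(Q(s)-Q'(s))^2}{Q(s)}+\frac12\|R-R'\|_1\le K\eta^2+2\eta\delta=\frac{9\delta^2}{16K},
\]
which is a contradiction.
\end{proof}

\begin{theorem}\label{exp}
For every signal model and every network,
\[
E_\geo\ \ge\ \max\left\{\frac{E^*}{2^{11}K^4\log^2m},\ \ \frac{(1-e^{-E^*})^2}{8\log^2m},\ \ \frac{E^*}{N}\right\}.
\]
\end{theorem}
\begin{proof}
For the first bound, fix $0<\rho<\delta/(16K\log m)$. Lemmas \ref{key} and \ref{pair} give scores satisfying \eqref{margin} for $\|\cdot\|_\delta$. Constant differences $g_a-g_b$ are handled as in Theorem \ref{tol}. Otherwise let $D=(g_a-g_b)/\|g_a-g_b\|_\delta$, and let $P\in\cP_a(0)$. Then $PD>\rho$ and $\osc D\le1/\delta$.

The marginals of $P/K$ lie below $\ell_v(\cdot|\theta_1)$. Coupling the remainders gives $Q\in\cP_{\theta_1}(0)$ with $Q\ge P/K$. Hence $\Var_PD\le K\Var_QD\le K$. Take $\lambda=\rho/(2K)\le\delta$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
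\[
Pe^{-\lambda D}\le e^{-\lambda\rho+\lambda^2K}=e^{-\rho^2/(4K)}.
\]
Apply Lemma \ref{net}, let $\rho$ increase to its upper limit, and use $\delta^2\ge E^*/(2K)$.

The second bound follows from Theorem \ref{tol} at $\varepsilon=0$ and from $\Delta\ge1-e^{-E^*}$.

For the third, take $g_\theta=\frac1N\sum_v\log\ell_v(\cdot|\theta)$. For $P\in\cP_a(0)$ and $0<\lambda<1$, H\"older's inequality gives
\[
Pe^{-\lambda(g_a-g_b)}\le\prod_v\Big(\sum_s\ell_v(s|a)^{1-\lambda}\ell_v(s|b)^\lambda\Big)^{1/N}.
\]
The minimum over $\lambda$ is $e^{-C_{ab}/N}$, where $C_{ab}$ is the Chernoff information between the two laws with independent views. By Chernoff's theorem \cite{che}, $C_{ab}$ is the optimal exponent for testing those two laws. Hence $C_{ab}\ge E^*$, and Lemma \ref{net} applies.
\end{proof}

When $A$ is doubly stochastic and $\gamma_l=1/p$, the third strategy is exactly the algorithm of \cite{sui}. The first bound replaces its guaranteed factor $1/N$ by one that does not depend on the number of views.

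We turn to the converses. They use binary views, $S_v=\{-1,1\}$, with mean vector $M(x)\in[-\frac12,\frac12]^N$ under hypothesis $x$. In such a model $K\le3$ and $\Delta=\frac12\min_{x\ne y}\|M(x)-M(y)\|_\infty$. For $\zeta\in[-1,1]^N$, let $\Lambda_\zeta$ be the product law on $S$ with mean $\zeta$.

\begin{lemma}\label{obs}
Let $X$ be a graph with at least one edge on a subset of $\Theta$, and let $0<\beta\le\frac12$. Suppose that each ordered adjacent pair $(x,y)$ carries a signed measure $\nu_{xy}$ on $S$ such that:
\begin{enumerate}
\item[a)] $\nu_{yx}=-\nu_{xy}$, $\ \nu_{xy}(-s)=-\nu_{xy}(s)$, and $\sum_{y\sim x}\nu_{xy}=0$;
\item[b)] $\|\nu_{xy}\|_1\le\frac14$;
\item[c)] $\|M(x)-M(y)-2\sum_ss\,\nu_{xy}(s)\|_\infty\le\beta/2$.
\end{enumerate}
Then $\varepsilon_\pro\le\beta/8$ and $E_\pro\le2\beta^2$.
\end{lemma}
\begin{proof}
Fix $(x,y)$, and write the vector in c) as $\beta\zeta/2$ with $\zeta\in[-1,1]^N$. Define the probability laws
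\begin{align*}
R_{xy}&=|\nu_{xy}|+\nu_{xy}+(\tfrac14-\|\nu_{xy}\|_1)\Lambda_0+\tfrac18(\Lambda_\zeta+\Lambda_{-\zeta})+\tfrac12\Lambda_{M(x)+M(y)},\\
P_{xy}&=R_{xy}+\tfrac\beta8(\Lambda_\zeta-\Lambda_{-\zeta}).
\end{align*}
The measure $|\nu_{xy}|$ is even in $s$, so the mean of $P_{xy}$ is
\[
\sum_ss\,\nu_{xy}(s)+\tfrac12(M(x)+M(y))+\tfrac\beta4\zeta=M(x).
\]
Consequently $P_{xy}\in\cP_x(0)$, $R_{xy}\in\cP_x(\beta/8)$, and $|P_{xy}-R_{xy}|\le\beta R_{xy}$ pointwise.

Reversing the edge negates $\zeta$, so $R_{xy}-R_{yx}=2\nu_{xy}$. By a), any functions $g_x$ on $S$ satisfy
\begin{equation}\label{cancel}
\sum_{(x,y)}R_{xy}(g_x-g_y)=\sum_x\sum_{y\sim x}(R_{xy}-R_{yx})g_x=0.
\end{equation}
Fix a product strategy and a time $t$. Summing \eqref{cancel} over the rounds in \eqref{prod} shows that, for some $(x,y)$, the variable
\[
Z=\sum_{k\le t}(g_{x,k,t}-g_{y,k,t})(s_k)
\]
has nonpositive mean under $R_{xy}^{\otimes t}$. On the event $\{Z\le0\}$, the decision is not $x$.

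Let $r_0$ be the smallest positive atom among all the laws $R_{xy}$. Under $R_{xy}^{\otimes t}$, the variable $W=Z-\mathbb EZ$ is a sum of independent centered terms $W_k$ with $W_k^2\le\mathbb EW_k^2/r_0$. Hence $\mathbb EW^4\le(3+1/r_0)(\mathbb EW^2)^2$. If $\mathbb EW^2>0$, the Cauchy--Schwarz and H\"older inequalities give
\[
\mathbb P(W\le0)\ge\frac{(\mathbb E|W|)^2}{4\,\mathbb EW^2}\ge\frac{(\mathbb EW^2)^2}{4\,\mathbb EW^4}\ge c:=\frac1{4(3+1/r_0)}.
\]
If $\mathbb EW^2=0$, this probability is one. Thus $R_{xy}^{\otimes t}(Z\le0)\ge c$, and $\err_t(\beta/8)\ge c$ for every $t$.

Finally, $\sum_sR_{xy}(s)^2/P_{xy}(s)\le1+\beta^2/(1-\beta)\le1+2\beta^2$, where the sum is over the common support. Cauchy--Schwarz gives
\[
c^2\le(1+2\beta^2)^t\,P_{xy}^{\otimes t}(Z\le0).
\]
Therefore $\err_t(0)\ge c^2e^{-2\beta^2t}$ for every $t$.
\end{proof}

Adding views whose mean is zero at all vertices of $X$ preserves a)--c): multiply each $\nu_{xy}$ by the uniform law on the new coordinates. We refer to this as padding.

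\begin{theorem}\label{conv}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[a)] For every sufficiently large $m$ and every $N\ge3m$, there is a model with $m$ hypotheses, $N$ binary views and $K\le3$ such that
\[
\varepsilon^*\ge\frac1{400},\qquad E^*\ge\frac1{80000},\qquad\text{but}\qquad \varepsilon_\pro\le\frac1{8\log m},\qquad E_\pro\le\frac2{\log^2m}.
\]
\item[b)] For every $N\ge50$, there is a model with $N$ binary views and $K\le3$ such that $E_\pro\le CE^*/N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Example \ref{ex1} below satisfies the conditions of Lemma \ref{obs} with $\Delta\ge1/200$ and $\beta\le1/\log m$. Example \ref{ex2} satisfies them with $\beta/\Delta=O(N^{-1/2})$. Apply Lemmas \ref{bench} and \ref{obs} in each case.
\end{proof}

Theorems \ref{tol}--\ref{conv} establish the three orders in the table of Section I, the second for every fixed bound $K\ge3$. The same orders hold for product strategies. In the worst case, then, a fusion center with freely chosen joint likelihoods improves on the distributed recursion by at most a constant factor. In part a), the nearest-marginal rule of Lemma \ref{bench} keeps a constant tolerance and a constant exponent, while those of every product strategy tend to zero.

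\section{Examples}

\subsection{Learning with many hypotheses}

In the first example the hypotheses are the vertices of an expander of large girth. This graph is unrelated to the communication network.

\begin{example}\label{ex1}
We use the graphs of Lubotzky, Phillips and Sarnak \cite{lps}. For every prime $q\equiv1\pmod4$ with $q>5$, there is a connected $6$-regular graph $X$ with $m_0\le q^3$ vertices, girth at least $2\log_5q$, and second largest adjacency eigenvalue at most $2\sqrt5$. The nonzero eigenvalues of its Laplacian $L$ therefore exceed $3/2$.

For large $m$, the prime number theorem in progressions provides such a $q$ in $[m^{1/3}/2,m^{1/3}]$. Put $r=\lfloor\log_5q\rfloor-2$. The girth exceeds $2r+2$. Since $3\log5<5$, for large $m$ we have $r\ge6$ and
\[
\log m_0\le\log m\le5r.
\]

A \emph{flow} is an antisymmetric function on directed edges. Write $\nabla\phi(x,y)=\phi(x)-\phi(y)$ and $\dv F(x)=\sum_{y\sim x}F(x,y)$. Let $\Pi=\nabla L^+\dv$, where $L^+$ is the pseudoinverse. Then $F-\Pi F$ has zero divergence. Counting each undirected edge once,
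\begin{equation}\label{gap}
\|\Pi F\|_2^2=\langle\dv F,L^+\dv F\rangle\le\tfrac23\|\dv F\|_2^2.
\end{equation}

\emph{The views.} Orient the $3m_0$ edges arbitrarily, and create one view for each edge $e=(a,b)$. The \emph{depth} of a vertex is its distance from $\{a,b\}$. The vertices of depth at most $r$ induce a tree, which $e$ divides into an $a$-side and a $b$-side. At a vertex of depth $k\le r$, set
\[
\phi_e=\pm\Big(1-\frac kr\Big)U_k,\qquad U_k=\frac12+\sum_{j=1}^k5^{-j}\le\frac34,
\]
with the plus sign on the $a$-side. Set $\phi_e=0$ elsewhere. The mean of view $e$ is $M_e=\alpha\phi_e$, where $\alpha=1/50$.

Let $x\ne y$, and let $e$ be the first edge of a shortest path from $x$ to $y$. Then $|\phi_e(x)|=\frac12$, while $\phi_e(y)$ is zero or has the opposite sign. Thus $\|M(x)-M(y)\|_\infty\ge\alpha/2$.

\emph{The gradients are nearly divergence-free.} Let $\Gamma$ be a uniformly random directed non-backtracking path with $r$ steps, and let $I_\Gamma$ be the unit flow along it. Each step of $\Gamma$ is a uniform directed edge, and no edge is repeated. Define
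\[
F_e=\frac{3m_0}r\,\mathbb E[I_\Gamma(e)I_\Gamma].
\]
Conditioning on the position of $e$ in the path shows that $F_e(e)=1$, and that each edge between depths $k-1$ and $k\le r$ carries $5^{-k}(1-k/r)$. This flow points toward $a$ on the $a$-side and away from $b$ on the $b$-side. It vanishes on all other edges.

On an edge between depths $k-1$ and $k\le r$, taken in the same direction, $\nabla\phi_e$ equals $5^{-k}(1-k/r)-U_{k-1}/r$. On all other edges it agrees with $F_e$. Hence $\|\nabla\phi_e-F_e\|_\infty\le1/r$.

The divergence of $F_e$ is $\pm5^{-k}/r$ at each of the $2\cdot5^k$ vertices of depth $k<r$, and zero elsewhere. So $\|\dv F_e\|_2^2\le5/(2r^2)$, and \eqref{gap} gives $\|\Pi F_e\|_\infty\le2/r$. Altogether,
\begin{equation}\label{near}
\|\nabla\phi_e-(F_e-\Pi F_e)\|_\infty\le3/r.
\end{equation}

\emph{The signed measures.} Regard $I_\Gamma$ also as a vector in $\{-1,0,1\}^{3m_0}$ indexed by the views, and define
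\[
\nu_{xy}=\frac\alpha2\cdot\frac{3m_0}r\,\mathbb E\big[(I_\Gamma-\Pi I_\Gamma)(x,y)\,\Lambda_{I_\Gamma}\big].
\]
Condition a) of Lemma \ref{obs} holds because $I_\Gamma-\Pi I_\Gamma$ is a divergence-free flow and reversing $\Gamma$ negates $I_\Gamma$. Moreover,
\[
2\sum_ss_e\nu_{xy}(s)=\alpha(F_e-\Pi F_e)(x,y).
\]
By \eqref{near}, condition c) holds with $\beta=6\alpha/r\le1/\log m$.

For b), let $\psi=L^+(\mathbf 1_{\{x\}}-\mathbf 1_{\{y\}})$. Then $\Pi I_\Gamma(x,y)$ is the difference of the values of $\psi$ at the two ends of $\Gamma$. Each end is uniformly distributed, so $\mathbb E|\Pi I_\Gamma(x,y)|\le2\|\psi\|_1/m_0$. The semigroup $e^{-\tau L}$ contracts $\ell_1$, and the spectral gap gives the familiar expander estimate (compare \cite{km})
\[
\|\psi\|_1\le\int_0^\infty\min\{2,\sqrt{2m_0}\,e^{-3\tau/2}\}\,d\tau\le\tfrac23\log m_0+1.
\]
Since $\mathbb E|I_\Gamma(x,y)|=r/(3m_0)$, it follows that
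\[
\|\nu_{xy}\|_1\le\frac\alpha2\Big(1+\frac{4\log m_0+6}r\Big)\le11\alpha<\frac14.
\]

\emph{Completing the model.} Give each of the remaining $m-m_0$ hypotheses its own view, with mean $\frac12$ under that hypothesis and zero under all others. Let the edge views have mean zero under these hypotheses. This uses at most $3m$ views, and we pad to $N$. The resulting model has $\Delta\ge\alpha/4=1/200$.
\end{example}

\subsection{Learning with a given number of views}

The second example shows that the factor $1/N$ cannot be improved when the number of hypotheses is unrestricted.

\begin{example}\label{ex2}
Let $k=\lfloor\sqrt{N/2}\rfloor\ge5$, $d=k^2$ and $q=k(k+d)$. Let $B=kI+\mathbf 1\mathbf 1^\top$ be a $d\times d$ matrix, with columns $z_1,\dots,z_d$. The identity
\[
B\big((k+d)I-\mathbf 1\mathbf 1^\top\big)=qI
\]
shows that $q\mathbb Z^d\subset B\mathbb Z^d$. Take $\Theta=B\mathbb Z^d/q\mathbb Z^d$, and join each $x$ to the points $x\pm z_j$. These $2d$ neighbors are distinct because $k+1<q/2$.

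\emph{The views.} Put $\omega=2\pi/q$ and $\chi_j(x)=\frac12e^{\mathrm i\omega x_j}$ for $j=1,\dots,d$. The real and imaginary parts of the $\chi_j$ are the means of $2d$ views.

Every nonzero vector $Bc$ with $c\in\mathbb Z^d$ has a coordinate of modulus at least $k/2$. Indeed, if $c$ is not constant, two coordinates of $Bc$ differ by at least $k$. If $c$ is constant, then $Bc=(k+d)c$. For distinct $x,y\in\Theta$, apply this to a representative of $x-y$ in $[-q/2,q/2]^d$. It gives $|\chi_j(x)-\chi_j(y)|\ge k/q$ for some $j$, and so
\[
\Delta\ge\frac k{4q}.
\]

\emph{The signed measures.} Let
\[
\lambda=\frac{\sin^2((k+1)\omega/2)}{(d-1)\sin^2(\omega/2)}\le\frac{(k+1)^2}{k^2-1}\le2.
\]
Define a complex flow $J_j$ to equal $\nabla\chi_j$ on edges in the directions $\pm z_j$, and $-\lambda\nabla\chi_j$ on all other edges. Its divergence at $x$ is
\[
4\chi_j(x)\big[\sin^2((k+1)\omega/2)-\lambda(d-1)\sin^2(\omega/2)\big]=0.
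\]
On the first kind of edge $|\nabla\chi_j|\le(k+1)\omega/2$, and on the second kind $|\nabla\chi_j|\le\omega/2$. Hence $|\nabla\chi_j-J_j|\le3\omega/2$ everywhere.

Let $J(x,y)\in\mathbb R^{2d}$ collect the real and imaginary parts of the $J_j(x,y)$. Then
\[
\|J(x,y)\|_2\le\frac\omega2\sqrt{(k+1)^2+4(d-1)}\le\frac{3k\omega}2.
\]
Set $\nu_{xy}(s)=2^{-2d-1}\langle J(x,y),s\rangle$. Condition a) is immediate. Since $2\sum_ss\,\nu_{xy}(s)=J(x,y)$, condition c) holds with $\beta=3\omega<\frac12$. Condition b) follows from
\[
\|\nu_{xy}\|_1\le\tfrac12\|J(x,y)\|_2\le\frac{3\pi}{2(k+d)}<\frac14.
\]
After padding to $N$ views, we have $\beta/\Delta\le24\pi/k=O(N^{-1/2})$.
\end{example}

\section{Conclusion and future work}

With suitably designed local likelihoods, geometric pooling is within a factor $O(\log m)$ of the optimal tolerance to misleading signals. For bounded likelihood ratios, it is within a factor $O(\log^2m)$ of the minimax exponent under unknown dependence. Both losses are unavoidable. They come from accumulating one score per hypothesis, and they persist at a fusion center that does the same.

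The constants have not been optimized, and the converses describe large $m$ or large $N$. Two questions remain open. The first is whether the dependence on $K$ can be removed from the first bound of Theorem \ref{exp}; the second bound does so when $E^*$ is of order one. The other is to find the sharp loss when $m$ and $N$ are both prescribed.

\end{document}
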